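\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathsf{k}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Gaussian Splats Beat the Classical Approximation Rate\\
by Exactly a Logarithm in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniels and Rigollet bound the number of splats needed to approximate a Lipschitz function on a bounded domain in $\R^d$ to accuracy $\eps$ by $O(\eps^{-2(d+2)})$. For smooth splats, classical theory gives $O(\eps^{-d})$, and parameter counting suggests that nothing better is possible. We show that for Gaussian splats in dimension $d\ge3$ the true worst-case order is $\eps^{-d}/\log(1/\eps)$. More generally, it is $\eps^{-d/s}/\log(1/\eps)$ for H\"older functions of any order $s>0$ on the cube, in every $\cL^p$ norm with $1\le p\le\infty$. The upper bound holds for every mother splat in the Schwartz class. It comes from a randomized construction in which long, thin splats are selected by Riesz products. In the plane we save a small power of $\log\log(1/\eps)$ but do not find the exact order. On the line, Gaussian splats save nothing.
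\end{abstract}

\section{Introduction}

A familiar rule says that resolving a Lipschitz function of $d$ variables to accuracy $\eps$ takes about $\eps^{-d}$ parameters, one for each cell of a grid. Polynomials, splines and wavelets all obey it. Neural networks can break it, but the constructions we know of rely on depth or on an activation function designed for the purpose \cite{Yar17,Yar18,MP}. For one hidden layer with a standard activation, the usual lower bounds miss the rule by a logarithm \cite{MM}, and it is tempting to blame that logarithm on the proof.

We study this question for the splat regression models of Daniels and Rigollet \cite{DR},
\begin{equation}\label{eq:model}
F(x)=\sum_{i=1}^k v_i\,\rho\big(A_i^{-1}(x-b_i)\big),\qquad v_i\in\R,\quad b_i\in\R^d,\quad A_i\in GL_d(\R).
\end{equation}
The density $\rho$ is called the mother splat. The Gaussian case with $d=3$ supplies the primitives of 3D Gaussian Splatting. Theorem 3 of \cite{DR} states that $k\lesssim\eps^{-2(d+2)}$ terms suffice for a Lipschitz target, and the experiments there use far fewer. \textbf{Our goal is to determine how far this bound can be lowered.} It turns out that the freedom to stretch and rotate each splat takes the model past $\eps^{-d}$. We prove the following.
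\begin{enumerate}
\item If $d\ge3$ and $\rho$ is a Schwartz function, then $O(\eps^{-d/s}/\log(1/\eps))$ splats approximate \emph{every} function in the H\"older ball of order $s$, uniformly on the cube. This is our main result.
\item For Gaussian splats this order is optimal, even in $\cL^1$ and with no restriction on the parameters. The lower bound is a standard counting argument. What is new is that its logarithm is attained.
\item For $d=2$ and Schwartz $\rho$ we save a power of $\log\log(1/\eps)$. Thus Gaussian splats beat the classical rate if and only if $d\ge2$.
\end{enumerate}

\section{Related Work}

\textbf{Approximation by Gaussians}. The order $\eps^{-d/s}$ is known for models of the form \eqref{eq:model} from Mhaskar's work on generalized translation networks \cite{Mha}. Kyriazis and Petrushev \cite{KP} and Hangelbroek and Ron \cite{HR} show that Gaussians also match the nonlinear rates of wavelets. These are the best upper bounds for H\"older classes that we know of. Anisotropy has been used to adapt to edges: Erb, Hangelbroek and Ron \cite{EHR} match the curvelet rate in the plane. Darrow \cite{Dar} finds sharp rates for piecewise analytic functions on an interval. Our targets need not have edges or preferred directions.

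\medskip\noindent
\textbf{Lower Bounds and Faster Rates}. DeVore, Howard and Micchelli \cite{DHM} show that $\eps^{-d/s}$ is optimal when the parameters depend continuously on the target. Without continuity one counts sign patterns, following Warren \cite{War}; see also \cite{MM}. We combine this with a substitution for exponential units on a grid due to Bartlett and Williamson \cite{BW}. Yarotsky gains a logarithm on the line with ReLU networks of depth six \cite{Yar17}, and a power with very deep networks \cite{Yar18}. Maiorov and Pinkus \cite{MP} gain by constructing a special activation. We know of no earlier gain with one hidden layer of Gaussian units.

\medskip\noindent
\textbf{Sparse Coding and Random Constructions}. Sparse regression codes \cite{VJT} describe $N$ numbers to fixed accuracy using about $N/\log N$ elements of a \emph{random} dictionary of polynomial size. We obtain the same economy from the fixed dictionary of splats. Our proof borrows several classical tools: filtered backprojection \cite{Nat}, Riesz products \cite{Zyg}, Maurey's sampling argument \cite{Pis}, and the passage from $\cL^2$ to uniform bounds by repeated truncation \cite{LKK,LV}.

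\section{Approximation by Splat Models}

Throughout, $\rho$ is a probability density in the Schwartz class on $\R^d$, and $s>0$. Constants $C,c$, and those implied by $\lesssim$, depend only on $d,s,\rho$ unless a subscript says otherwise. We write $\jb{x}=1+|x|$, and $m(D)$ denotes the Fourier multiplier with symbol $m$. Write $s=j+\sigma$ with $j$ an integer and $0<\sigma\le1$. The H\"older ball $\cH^s$ consists of the functions on $\R^d$ whose derivatives of order at most $j$ are bounded by $1$ and whose derivatives of order $j$ are $\sigma$-H\"older with constant $1$.

\begin{defn}[Splat complexity]
A \emph{$k$-splat model} is a function of the form \eqref{eq:model}. (The masses and determinants in \cite{DR} are absorbed into the $v_i$.) For $1\le p\le\infty$, let $K_p(\eps)$ be the least $k$ such that every $f\in\cH^s$ is within $\eps$ of a $k$-splat model in $\cL^p([0,1]^d)$.
\end{defn}

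\subsection{Upper and Lower Bounds}

\begin{thm}[Beating the classical rate]\label{thm:upper}
For every Schwartz mother splat and all sufficiently small $\eps$,
\[
K_\infty(\eps)\lesssim
\begin{cases}
\eps^{-1/s}, & d=1,\\
\eps^{-2/s}\,(\log\log(1/\eps))^{-c}, & d=2,\\
\eps^{-d/s}/\log(1/\eps), & d\ge3,
\end{cases}
\]
where $c>0$ depends only on $s$.
\end{thm}

\begin{thm}[Lower bound]\label{thm:lower}
If $\rho$ is Gaussian, then $K_1(\eps)\gtrsim\eps^{-d/s}/\log(1/\eps)$ for all sufficiently small $\eps$. If also $d=1$, then $K_1(\eps)\gtrsim\eps^{-1/s}$.
\end{thm}

We prove these in Appendices \ref{app:upper} and \ref{app:lower}. Since $K_1\le K_p\le K_\infty$, they combine as follows.

\begin{cor}[Exact order]
For Gaussian splats with $d\ge3$, $s>0$ and $1\le p\le\infty$,
\[
K_p(\eps)\asymp\frac{\eps^{-d/s}}{\log(1/\eps)}\qquad\text{as }\eps\to0.
\]
Equivalently, the worst-case error of the best $k$-splat model has order $(k\log k)^{-s/d}$.
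\end{cor}

\begin{ex}[Lipschitz targets]
A Lipschitz function on a bounded set extends to a bounded Lipschitz function on $\R^d$, and vector outputs can be fitted one coordinate at a time. So Theorem \ref{thm:upper} with $s=1$ covers the targets of \cite[Theorem 3]{DR}, although it asks more regularity of $\rho$. For Gaussian splats in three dimensions, the bound $\eps^{-10}$ becomes $\eps^{-3}/\log(1/\eps)$, and on the cube it can go no lower.
\end{ex}

\begin{ex}[Continuous training rules]
Suppose that a deterministic fitting rule returns parameters $(v_i,A_i,b_i)_{i\le k}$ that depend continuously on the target in the uniform norm. By \cite{DHM}, its worst-case uniform error on $\cH^s$ is at least $ck^{-s/d}$. We recall the short proof in Appendix \ref{app:lower}. By Theorem \ref{thm:upper}, for $d\ge2$ all such rules fall short of the best splat model by a factor that tends to infinity with $k$.
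\end{ex}

\subsection{Needles and Random Sums}

We first describe the construction informally. After rescaling, the target oscillates at unit scale on a cube of volume $N=L^d$. A \emph{needle} is a splat of length $\lambda$ and unit width. The cube holds about $N\lambda^{d-2}$ distinguishable needles, so for $d\ge3$ there are many more needles than cells. In the plane a surplus appears only when many lengths are used together.

Suppose that the target is a sum of localized pieces with independent centered weights $\zeta_z$. Expanding it in needles gives each needle a coefficient $\sum_za_z\zeta_z$, typically of size $|a|=(\sum_z a_z^2)^{1/2}$. We replace this coefficient by
\[
\frac Z2\prod_z\Big(1+\frac{a_z\zeta_z}{Z}\Big)-\frac Z2\prod_z\Big(1-\frac{a_z\zeta_z}{Z}\Big),\qquad Z\approx\frac{|a|}{t}.
\]
The linear part is unchanged, but the mean absolute value is now at most $Z$. The nonlinear terms can have variance exponential in $t^2$. They cancel when summed over the needles, provided that the surplus is larger still. Sampling then needs only about $N/t^2$ needles, and for $d\ge3$ we can take $t^2\asymp\log L$.

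A given target has no random weights, so we supply them. Cut it into blocks $g_z$ of side $\ell$ and let $Y_z$ be independent Bernoulli variables of mean $\delta$. Then
\begin{equation}\label{eq:dropout}
\sum_z g_z=\frac1\delta\sum_z(\delta-Y_z)\,g_z+\frac1\delta\sum_zY_z\,g_z .
\end{equation}
The first sum is centered. The second is taller than the target, but it occupies only a fraction $\delta$ of the blocks. Extra accuracy costs much less than extra volume, so we can afford to repeat the construction inside those blocks.

The next definition records this exchange between accuracy and volume. Fix
\[
q=\frac1{2s+2},\qquad\text{integers }M>\frac dq\text{ and }S\ge d+\frac{3d}q,\qquad n_1=4(d+M),\qquad n_2=5+\frac2q .
\]
A \emph{scale} is a number in $\{1,2,4,\dots\}$. For a scale $L$, let $\cD_L$ be the set of cubes $L(i+[0,1)^d)$, $i\in\Z^d$. Put $[g]=(\sum_{|\alpha|\le S}|\partial^\alpha g|^2)^{1/2}$, so that the Sobolev norm is $\|g\|_{H^S}=\|[g]\|_2$.

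\begin{defn}[Cost per unit volume]
Let $\cost(g,\eps)$ be the least number of splats in a model within $\eps$ of $g$ uniformly on $\R^d$. Put
\[
\Phi_L(g)=\sum_{Q\in\cD_L}L^d\Big(L^{-d}\int_Q[g]^2\Big)^{q/2}.
\]
Let $\tau(L)$ be the least constant such that $\cost(g,\eps)\le\tau(L)\,\eps^{-q}\,\Phi_L(g)$ for all $\eps>0$ and all $g\in H^S$ with $\Phi_L(g)<\infty$.
\end{defn}

The classical rate corresponds to $\tau(L)\lesssim1$. The gain comes from the following inequality, in which $\kappa_L=L^{-1/5}$ for $d\ge3$ and $\kappa_L=1/\log(2L)$ for $d=2$.

\begin{prop}[Recursion across scales]\label{prop:rec}
Let $d\ge2$. There are $c_0>0$ and a scale $R\ge2$ with the following property. If $t\ge1$ and the scales $\ell,L$ satisfy
\begin{equation}\label{eq:cond}
e^{2t^2}\ell^{\,n_1}\kappa_L\le c_0,
\end{equation}
then for every $\delta\in(0,1)$,
\begin{equation}\label{eq:rec}
\tau(L)\le C\delta^{-n_2}t^{-2}+C\delta^{1/2}\,\tau(\ell)+\tfrac12\,\tau(L/R).
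\end{equation}
\end{prop}

\section{Conclusion}

For Gaussian splats and $d\ge3$, we have found the exact order in the universal approximation theorem of \cite{DR}. It lies one logarithm below the classical rate. This is an asymptotic statement about expressivity. Our constants are large, and we do not claim that gradient training finds these approximants.

Several questions remain. In the plane we know only that the saving for Gaussians lies between $(\log\log(1/\eps))^{c}$ and $\log(1/\eps)$. Counting needles suggests $\log\log(1/\eps)$, but we have not proved this. We also do not know whether the saving persists for mother splats that are merely Lipschitz, or whether a practical pruning and resampling scheme can realize part of it.

\begin{thebibliography}{LKK77}\small
\bibitem[BW96]{BW} P. Bartlett and R. Williamson. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. \emph{Neural Comput.} 8, 1996.
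\bibitem[Dar26]{Dar} D. Darrow. Sharp Gaussian approximation on the line. arXiv:2612.31705, 2026.
\bibitem[DHM89]{DHM} R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.
\bibitem[DR25]{DR} M. Daniels and P. Rigollet. Splat regression models. arXiv:2511.14042, 2025.
\bibitem[EHR19]{EHR} W. Erb, T. Hangelbroek and A. Ron. Anisotropic Gaussian approximation in $L_2(\R^2)$. arXiv:1910.10319, 2019.
\bibitem[HR10]{HR} T. Hangelbroek and A. Ron. Nonlinear approximation using Gaussian kernels. \emph{J. Funct. Anal.} 259, 2010.
\bibitem[KMV10]{KMV} A. Kalai, A. Moitra and G. Valiant. Efficiently learning mixtures of two Gaussians. \emph{STOC}, 2010.
\bibitem[KP02]{KP} G. Kyriazis and P. Petrushev. New bases for Triebel--Lizorkin and Besov spaces. \emph{Trans. Amer. Math. Soc.} 354, 2002.
\bibitem[LKK77]{LKK} K. de Leeuw, Y. Katznelson and J.-P. Kahane. Sur les coefficients de Fourier des fonctions continues. \emph{C. R. Acad. Sci. Paris} 285, 1977.
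\bibitem[LV10]{LV} Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem[Mha96]{Mha} H. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.} 8, 1996.
\bibitem[MM00]{MM} V. Maiorov and R. Meir. On the near optimality of the stochastic approximation of smooth functions by neural networks. \emph{Adv. Comput. Math.} 13, 2000.
\bibitem[MP99]{MP} V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing} 25, 1999.
\bibitem[Nat86]{Nat} F. Natterer. \emph{The Mathematics of Computerized Tomography}. Wiley, 1986.
\bibitem[Pis81]{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem[VJT14]{VJT} R. Venkataramanan, A. Joseph and S. Tatikonda. Lossy compression via sparse linear regression: performance under minimum-distance encoding. \emph{IEEE Trans. Inform. Theory} 60, 2014.
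\bibitem[War68]{War} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
\bibitem[Yar17]{Yar17} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
\bibitem[Yar18]{Yar18} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
\bibitem[Zyg59]{Zyg} A. Zygmund. \emph{Trigonometric Series}. Cambridge University Press, 1959.
\end{thebibliography}

\appendix

\section{Block Norms and the Classical Rate}\label{app:prelim}

This appendix collects the estimates that do not use anisotropy. Fix a real radial $\varphi\in C_c^\infty(\R^d)$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Fix also a smooth $\chi$, supported in $[-1,1]^d$, whose integer translates sum to $1$.

Since $q<1/2$, concavity gives, for scales $\ell\le L$,
\[
\Phi_L\Big(\sum_ig_i\Big)\le\sum_i\Phi_L(g_i),\qquad
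\|g\|_{H^S}^q\le\Phi_1(g)\le\Phi_\ell(g)\le\Phi_L(g).
\]
Thus $\tau$ is nonincreasing, and a series with $\sum_i\Phi_\ell(g_i)<\infty$ converges in $H^S$ and uniformly. Also $\Phi_L(ag)=|a|^q\Phi_L(g)$, and $\cost(g,\eps)$ is unchanged when $g$ is dilated.

Let $\Phi_L^0$ be defined like $\Phi_L$ with $|g|$ in place of $[g]$. If $\nu$ is a finite signed measure with finite absolute moments of every order, then
\begin{equation}\label{eq:conv}
\Phi_L^0(\nu*g)\le C_\nu\,\Phi_L^0(g)\qquad\text{for every scale }L.
\end{equation}
Indeed, $\|\nu*g\|_{\cL^2(Q)}\le\sum_{Q'}|\nu|(Q-Q')\,\|g\|_{\cL^2(Q')}$, and $\sum_Q|\nu|(Q-Q')^q$ is bounded uniformly in $Q'$ and $L\ge1$.

\begin{lem}[The classical bound]\label{lem:base}
$\tau(1)<\infty$.
\end{lem}

\begin{proof}
Let $u$ be supported in $[-1,1]^d$ with $\|u\|_{H^S}\le1$, and let $n\ge1$. By Sobolev embedding, $u$ has bounded derivatives up to order $S-d$. Hence $|u-\varphi(D/n)u|\lesssim n^{d-S}\jb{x}^{-M}$.

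Choose $\sigma>0$ with $\hat\rho(\sigma\xi)\ne0$ for $|\xi|\le3$, and put $\rho_n(x)=(n/\sigma)^d\rho(nx/\sigma)$. Then $\varphi(D/n)u=v*\rho_n$, where $v=m(D/n)u$ and $m=\varphi/\hat\rho(\sigma\,\cdot)\in C_c^\infty$. We have $|\partial^\alpha v(y)|\le C_{\alpha,N}\,n^{|\alpha|}\jb{y}^{-N}$ for all $\alpha,N$.

Replace $\int v(y)\rho_n(x-y)\,dy$ by its Riemann sum over $n^{-2}\Z^d$. By Poisson summation, for any integer $N>d$ the error is at most
\[
C_N\,n^{-2N}\max_{|\alpha|=N}\int\big|\partial_y^\alpha\{v(y)\rho_n(x-y)\}\big|\,dy\le C_N\,n^{-N}\jb{x}^{-M}.
\]
Discarding the nodes with $|y|>n$ adds an error of the same form. So $O(n^{3d})$ splats give error $O(n^{d-S}\jb{x}^{-M})$. Since $3d/(S-d)\le q$, we reach error $\eps\jb{x}^{-M}$ with at most $C\eps^{-q}$ splats. This holds for all $\eps>0$, because for large $\eps$ no splat is needed.

For general $g$, approximate each piece $\chi(\cdot-i)g$ to within $c\eps\jb{x-i}^{-M}$. The errors sum to at most $\eps$. The number of splats is at most $C\eps^{-q}\sum_i\|\chi(\cdot-i)g\|_{H^S}^q\lesssim\eps^{-q}\Phi_1(g)$.
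\end{proof}

\begin{lem}[Removing low and high frequencies]\label{lem:freq}
There is a scale $R\ge2$ such that $P=\varphi(D/R)-\varphi(RD)$ satisfies, for all scales $L\ge R$,
\[
\cost(g-Pg,\eps/2)\le\tfrac12\,\tau(L/R)\,\eps^{-q}\,\Phi_L(g).
\]
\end{lem}

\begin{proof}
The constants in this proof do not depend on $R$. The function $g-Pg$ is the sum of a dilate of $g_-=\varphi(D)\{g(R\,\cdot)\}$ and a dilate of $g_+=(1-\varphi(D))\{g(\cdot/R)\}$.

Each derivative of $g_-$ is the convolution of $g(R\,\cdot)$ with a fixed Schwartz function. By \eqref{eq:conv}, $\Phi_{L/R}(g_-)\lesssim R^{-d}\Phi_L(g)$.

The kernel of $\varphi(D)$ has integral one and vanishing higher moments. By Taylor's formula with integral remainder, for $|\alpha|\le S$,
\[
\partial^\alpha g_+=\sum_{|\beta|=S}\nu_{\alpha\beta}*\partial^\beta\{g(\cdot/R)\},
\]
with fixed measures $\nu_{\alpha\beta}$ as in \eqref{eq:conv}. Therefore $\Phi_{RL}(g_+)\lesssim R^{d-Sq}\Phi_L(g)\le R^{-d}\Phi_L(g)$.

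Approximate both $g_\pm$ to within $\eps/4$, use $\tau(RL)\le\tau(L/R)$, and take $R$ large.
\end{proof}

From now on $R$ and $P$ are fixed. The symbol $P(\xi)$ is radial and supported in $1/R\le|\xi|\le2R$. By \eqref{eq:conv}, $\Phi_\ell(Pg)\lesssim\Phi_\ell(g)$ for every scale $\ell$.

\section{Approximation by Needles}\label{app:needles}

In this appendix $d\ge2$ and $L$ is a sufficiently large scale.

\subsection{A reproducing formula}

Put $\psi=\rho(\cdot/\sigma)$, with $\sigma>0$ now so small that $\hat\psi\ne0$ on $|\xi|\le4R$. Let $\Lambda$ be the set of scales in $[L^{1/4},L^{1/2}]$, and let $\Delta_\lambda=\operatorname{diag}(\lambda,1,\dots,1)$. Needles are indexed by $\omega=(\lambda,O,y)\in\Lambda\times O(d)\times\R^d$. The measure $d\omega$ is the product of the uniform probability on $\Lambda$, Haar probability, and Lebesgue measure. Set
\[
x_\omega=\Delta_\lambda^{-1}O(x-y),\qquad T_\omega(x)=\lambda^{-1/2}\psi(x_\omega),\qquad w_\omega(x)=\lambda^{-1/2}\jb{x_\omega}^{-M}.
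\]
Each $T_\omega$ is a single splat. Its envelope $w_\omega$ satisfies
\begin{equation}\label{eq:env}
w_\omega\le L^{-1/8},\qquad \int w_\omega(x)^2\,dx\lesssim1,\qquad\int w_\omega(x)^2\,d\omega\lesssim1,\qquad w_\omega(x)\le\jb{x-x'}^Mw_\omega(x').
\end{equation}

\begin{lem}[Needle expansion]\label{lem:frame}
There are real functions $\tilde\psi_\lambda$, with Schwartz seminorms bounded independently of $\lambda$ and $L$, such that the coefficients $a^g(\omega)=\lambda^{-1/2}\int g(x)\tilde\psi_\lambda(-x_\omega)\,dx$ of any compactly supported $g\in\cL^2$ satisfy
\[
Pg=\int a^g(\omega)\,T_\omega\,d\omega,\qquad\int a^g(\omega)^2\,d\omega\lesssim\|g\|_2^2 .
\]
\end{lem}

\begin{proof}
Take a nonzero, even, nonnegative $\theta\in C_c^\infty((-1,1))$. For $1/R\le r\le2R$ and $\lambda\ge2R$, put
\[
m_\lambda(r)=\lambda\int\theta\big(\lambda r\,(Oe_1)_1\big)\,dO=c_d\int\theta(ru)\,(1-u^2/\lambda^2)^{(d-3)/2}\,du .
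\]
This function is bounded below and has bounded derivatives, uniformly in $\lambda$. Define $\tilde\psi_\lambda$ by
\[
\widehat{\tilde\psi_\lambda}(\xi)=\frac{\theta(\xi_1)\,P(\Delta_\lambda^{-1}\xi)}{\hat\psi(\xi)\;m_\lambda(|\Delta_\lambda^{-1}\xi|)} .
\]
The right side is Hermitian, is supported in $|\xi|\le3R$, and has uniformly bounded derivatives of each order. This gives the Schwartz bounds.

For fixed $\lambda$ and $O$, the map $g\mapsto a^g(\lambda,O,\cdot)$ has multiplier $\lambda^{1/2}\widehat{\tilde\psi_\lambda}(\Delta_\lambda O\xi)$. Integration against $T_\omega\,dy$ has multiplier $\lambda^{1/2}\hat\psi(\Delta_\lambda O\xi)$. Their product is $\lambda\,\theta(\lambda(O\xi)_1)P(\xi)/m_\lambda(|\xi|)$, whose average over $O$ is $P(\xi)$.

The first multiplier is $O(\lambda^{1/2})$, and it vanishes unless $|\xi|\ge1/R$ and $|(O\xi)_1|\le1/\lambda$. For each $\xi$ this event has Haar probability $O(1/\lambda)$. Plancherel's theorem gives the second claim.
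\end{proof}

The next lemma is where the dimension matters. Put $\Gamma(\omega,\omega')=\int w_\omega w_{\omega'}\,dx$.

\begin{lem}[Needles through a point overlap little]\label{lem:overlap}
For every $x\in\R^d$,
\[
\iint w_\omega(x)\,w_{\omega'}(x)\,\Gamma(\omega,\omega')^2\,d\omega\,d\omega'\lesssim\kappa_L .
\]
\end{lem}

\begin{proof}
Let $\Theta$ be the angle between the long axes of the two needles. Then
\[
\Gamma(\omega,\omega')\lesssim(\lambda\lambda')^{-1/2}\min\{\lambda,\lambda',1/\sin\Theta\}.
\]
The first two bounds follow by replacing one envelope with its maximum. For the third, note that $|x_\omega|$ is at least the distance from $x$ to the axis of $\omega$. Along any line parallel to that axis, $\jb{x_{\omega'}}^{-M}$ has integral $O(1/\sin\Theta)$. It remains to integrate over these lines.

Since $\int w_\omega(x)\,dy\lesssim\lambda^{1/2}$, the double integral is at most a constant times the average of
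\[
(\lambda\lambda')^{-1/2}\min\{\lambda,\lambda',1/\sin\Theta\}^2
\]
over $\lambda,\lambda',\Theta$. The density of $\Theta$ is proportional to $\sin^{d-2}\Theta$. For $d\ge3$ the average is therefore $O(L^{-1/4}\log L)$. For $d=2$, averaging over $\Theta$ leaves $O(\min\{\lambda/\lambda',\lambda'/\lambda\}^{1/2})$, whose average over $\Lambda^2$ is $O(1/|\Lambda|)$.
\end{proof}

\subsection{Random sums are cheap}

Write $\#F$ for the number of splats in a model $F$, and put $W(x)=\jb{x/L}^{-M}$.

\begin{lem}[Sampling from Riesz products]\label{lem:random}
Assume \eqref{eq:cond} with $t\ge1$ and $c_0$ small enough. Let $I\subseteq\ell\Z^d\cap[0,L)^d$. For $z\in I$, let $g_z$ be supported in $z+[-\ell,\ell]^d$ with $\|g_z\|_2\le\ell^{d/2}$, and let the $\zeta_z$ be independent, centered and $[-1,1]$-valued. Then for every $\eps>0$ and $1/t\le\eta\le1$ there is a random decomposition
\[
X:=\sum_{z\in I}\zeta_z\,Pg_z=F+e+r
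\]
in which $F$ is a splat model and
\[
\E\,\#F\lesssim(\eta t)^{-2}\eps^{-q}L^d,\qquad|e|\lesssim\eps W,\qquad\E\,\Phi_L(r)\lesssim\eta^qL^d .
\]
\end{lem}

\begin{proof}
Condition \eqref{eq:cond} forces $L$ to be large and $\ell\le L$. Since $L^{-1/4}\lesssim\kappa_L$, it also gives
\begin{equation}\label{eq:small}
t\,\ell^{\,d+M}L^{-1/8}\lesssim\sqrt{c_0}.
\end{equation}
The kernel of $P$ is a Schwartz function, so $|X|\lesssim\ell^{d/2}W$. If $\eps>\ell^d$ we take $e=X$ and $F=r=0$. Assume from now on that $\eps\le\ell^d$.

\medskip\noindent\emph{Step 1: localization.}
Write $a_z=a^{g_z}$ and $\Omega=\{\omega:y\in[-3L,3L]^d\}$. If $\omega\notin\Omega$, then $|x_\omega|\gtrsim|y|/L^{1/2}\gtrsim|y|^{1/2}$ on the supports of all the $g_z$. Hence $\sum_z|a_z(\omega)|\le C_N|y|^{-N}$ for every $N$. Since $[T_\omega](x)\lesssim\jb{y}^MW(x)$, Lemma \ref{lem:frame} yields
\begin{equation}\label{eq:local}
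\Big[X-\int_\Omega\sum_z\zeta_za_z(\omega)\,T_\omega\,d\omega\Big]\lesssim L^{-1}W .
\end{equation}
All further integrals in $\omega$ are over $\Omega$. There, by Schwartz decay, \eqref{eq:env} and $\|g_z\|_1\lesssim\ell^d$,
\begin{equation}\label{eq:point}
[T_\omega]\lesssim w_\omega W,\qquad|a_z(\omega)|\lesssim\ell^{\,d+M}w_\omega(z),\qquad
\sum_z|a_z(\omega)a_z(\omega')|\lesssim\ell^{\,n_1/2}\,\Gamma(\omega,\omega').
\end{equation}

\medskip\noindent\emph{Step 2: Riesz products.}
Define
\[
Z_\omega=\frac1t\Big(1+\Big(\sum_za_z(\omega)^2\Big)^{1/2}\Big),\qquad
\Pi^\pm_\omega=\prod_{z}\Big(1\pm\frac{\zeta_za_z(\omega)}{Z_\omega}\Big)=1\pm\sum_z\frac{\zeta_za_z(\omega)}{Z_\omega}+H^\pm_\omega .
\]
By \eqref{eq:env}, \eqref{eq:small} and \eqref{eq:point}, we have $|a_z|\le1/t\le Z_\omega$ when $c_0$ is small. So $\Pi_\omega^\pm\ge0$, and $\E\,\Pi^\pm_\omega=1$ by independence. Since $\sum_z\|g_z\|_2^2\le L^d$, Lemma \ref{lem:frame} and Cauchy--Schwarz give
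\begin{equation}\label{eq:Z}
\int Z_\omega^2\,d\omega\lesssim L^d/t^2,\qquad\int Z_\omega\,d\omega\lesssim L^d/t .
\end{equation}

The term $H_\omega^\pm$ is a combination of the monomials $\prod_{z\in J}\zeta_z$ with $|J|\ge2$. These are orthogonal and have second moment at most $1$. Put $u=\sum_z|a_z(\omega)a_z(\omega')|/(Z_\omega Z_{\omega'})$. Then $u\le t^2$ by Cauchy--Schwarz, and
\[
|\E\,H_\omega^\pm H_{\omega'}^\pm|\le e^u-1-u\le u^2e^{t^2}.
\]
Using $Z_\omega\ge1/t$ and \eqref{eq:point}, we obtain $Z_\omega Z_{\omega'}|\E\,H_\omega^\pm H_{\omega'}^\pm|\lesssim t^2e^{t^2}\ell^{\,n_1}\Gamma(\omega,\omega')^2$. Now fix $x$, and let $\phi$ be any deterministic function with $|\phi(\omega)|\le w_\omega(x)$. By Lemma \ref{lem:overlap} and \eqref{eq:cond},
\begin{equation}\label{eq:key}
\E\Big(\int Z_\omega H_\omega^\pm\,\phi(\omega)\,d\omega\Big)^2\lesssim t^2e^{t^2}\ell^{\,n_1}\kappa_L\lesssim t^{-2}.
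\end{equation}

Consider the nonnegative random measures $d\mu^\pm=\frac12Z_\omega\Pi_\omega^\pm\,d\omega$ and the function $G=\int T_\omega\,d(\mu^+-\mu^-)$. The density of $\mu^+-\mu^-$ is $\sum_z\zeta_za_z+\frac12Z(H^+-H^-)$. Apply \eqref{eq:key} with $\phi(\omega)=c\,\partial^\alpha T_\omega(x)/W(x)$ for $|\alpha|\le S$. Together with \eqref{eq:local}, this gives
\begin{equation}\label{eq:XG}
\E\,[X-G](x)^2\lesssim(t^{-2}+L^{-2})W(x)^2\lesssim\eta^2W(x)^2 .
\end{equation}

We also need to control $V(x)=\int w_\omega(x)^2\,d\mu$, where $\mu=\mu^++\mu^-$ has density $Z+\frac12Z(H^++H^-)$. Its mean is $V_0(x)=\int Z_\omega w_\omega(x)^2\,d\omega$. By Cauchy--Schwarz, \eqref{eq:env} and \eqref{eq:Z}, we have $\|V_0\|_2^2\lesssim L^d/t^2$. By \eqref{eq:key} with $\phi(\omega)=w_\omega(x)^2$, we have $\E(V(x)-V_0(x))^2\lesssim t^{-2}$. So for every $Q\in\cD_L$, with $3Q$ its concentric triple,
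\begin{equation}\label{eq:V}
\E\int_{3Q}V^2\lesssim L^d/t^2,\qquad\E\int_{3Q}V\lesssim L^d/t .
\end{equation}

\medskip\noindent\emph{Step 3: sampling.}
Let $\beta=\eta\max\{1,\sqrt\eps\}$ and $v=t\beta^2$. Given $\zeta$, draw independent Poisson processes $\Xi^\pm$ with intensities $\mu^\pm/v$, and set
\[
F=v\sum_{\omega\in\Xi^+}T_\omega-v\sum_{\omega\in\Xi^-}T_\omega .
\]
By \eqref{eq:Z}, $\E\,\#F\lesssim L^d/(t\beta)^2$. This is the required bound, because $\min\{1,1/\eps\}\le\eps^{-q}$.

Given $\zeta$, the variable $\partial^\alpha F(x)$ has mean $\partial^\alpha G(x)$. Its cumulants of order $j=2,4$ are $v^{j-1}\int(\partial^\alpha T_\omega(x))^j\,d\mu$. By \eqref{eq:env} and \eqref{eq:point},
\[
\E\big([G-F](x)^4\,\big|\,\zeta\big)\lesssim W(x)^4\big(v^2V(x)^2+v^3L^{-1/4}V(x)\big).
\]
We have $t^2\beta^2\le t^2\ell^d\lesssim L^{1/4}$ by \eqref{eq:small}. So \eqref{eq:V} gives, for every $Q\in\cD_L$,
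\begin{equation}\label{eq:four}
\E\int_{3Q}[G-F]^4\,W^{-4}\lesssim L^d\big(\beta^4+t^2\beta^6L^{-1/4}\big)\lesssim L^d\beta^4 .
\end{equation}

\medskip\noindent\emph{Step 4: truncation.}
For $i\in\Z^d$, put $E_i=\chi(\cdot-i)(G-F)$ and $N_i=\|E_i\|_{H^S}/W(i)$. Define
\[
e=\sum_{i:\,N_i\le\eps}E_i,\qquad r=(X-G)+\sum_{i:\,N_i>\eps}E_i .
\]
Then $X=F+e+r$. Sobolev embedding and bounded overlap give $|e|\lesssim\eps W$.

Fix $Q\in\cD_L$, and let $i$ range over the $O(L^d)$ lattice points in its closure. The other $E_i$ vanish on $Q$. By \eqref{eq:four} and Cauchy--Schwarz, $\E\sum_iN_i^4\lesssim L^d\beta^4$. Hence
\[
\E\sum_iN_i^2\,\mathbf 1\{N_i>\eps\}\lesssim L^d\min\{\beta^2,\beta^4/\eps^2\}\le L^d\eta^2 .
\]
Combining this with \eqref{eq:XG}, we get $\E\int_Q[r]^2\lesssim L^d\eta^2\sup_QW^2$. By Jensen's inequality and $Mq>d$,
\[
\E\,\Phi_L(r)\lesssim L^d\eta^q\sum_{Q\in\cD_L}\sup_QW^q\lesssim\eta^qL^d.\qedhere
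\]
\end{proof}

\section{Proofs of Proposition \ref{prop:rec} and Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Proposition \ref{prop:rec}]
Take $R$ from Lemma \ref{lem:freq} and $c_0$ from Lemma \ref{lem:random}, small enough that \eqref{eq:cond} forces $L\ge R$. Put $\eta=\delta^{2+1/q}$. If $\eta t<1$, then $\delta^{-n_2}t^{-2}\ge1$, and \eqref{eq:rec} follows from Lemma \ref{lem:base}. So assume $\eta t\ge1$.

Let $\Phi_L(g)<\infty$ and $\eps>0$. For $z\in\ell\Z^d$ and $B\in\cD_L$, put
\[
u_z=\chi\Big(\frac{\cdot-z}{\ell}\Big)g,\qquad h_z=\ell^{-d/2}\|u_z\|_{H^S},\qquad h_B^2=(\ell/L)^d\sum_{z\in B}h_z^2 .
\]
Then $Pg=\sum_zPu_z$. The Leibniz rule, bounded overlap and \eqref{eq:conv} give
\begin{equation}\label{eq:h}
\Phi_\ell(Pu_z)\lesssim\ell^dh_z^q,\qquad\sum_BL^dh_B^q\lesssim\Phi_L(g).
\end{equation}
Fix $B$ with $h_B>0$, and let $I=\{z\in B:h_z\le h_B/\delta\}$. For $z\in I$, let $Y_z$ be independent Bernoulli variables of mean $\delta$, and put $\zeta_z=\delta-Y_z$ and $g_z=\delta u_z/h_B$. As in \eqref{eq:dropout},
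\[
\sum_{z\in B}Pu_z=\underbrace{\sum_{z\in B\setminus I}Pu_z+\frac1\delta\sum_{z\in I}Y_z\,Pu_z}_{r_B'}+\frac{h_B}{\delta^2}\sum_{z\in I}\zeta_z\,Pg_z .
\]
For $z\in B\setminus I$ we have $h_z^q\le(\delta/h_B)^{2-q}h_z^2$. So \eqref{eq:h} and Jensen's inequality give
\[
\E\,\Phi_\ell(r_B')\lesssim(\delta^{2-q}+\delta^{1-q})\,L^dh_B^q\lesssim\delta^{1/2}L^dh_B^q .
\]

Since $\|g_z\|_2\le\ell^{d/2}$, Lemma \ref{lem:random} applies to the last sum after translating the corner $x_B$ of $B$ to the origin. Use it with tolerance $c\eps\delta^2/h_B$, and multiply the result by $h_B/\delta^2$. This writes the last term as $F_B+e_B+r_B$, where
\[
\E\,\#F_B\lesssim\delta^{-n_2}t^{-2}\eps^{-q}L^dh_B^q,\qquad
|e_B(x)|\le Cc\,\eps\,\jb{(x-x_B)/L}^{-M},\qquad
\E\,\Phi_\ell(r_B)\lesssim\delta\,L^dh_B^q .
\]
Here we used $\eta^{-2}\delta^{-2q}\le\delta^{-n_2}$, $\eta^q\delta^{-2q}=\delta$ and $\Phi_\ell\le\Phi_L$.

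Choose the constant $c$ so that $\sum_B|e_B|\le\eps/4$. Let $F=\sum_BF_B$ and $r=\sum_B(r_B+r_B')$. By \eqref{eq:h},
\[
\E\,\#F\lesssim\delta^{-n_2}t^{-2}\eps^{-q}\,\Phi_L(g),\qquad\E\,\Phi_\ell(r)\lesssim\delta^{1/2}\,\Phi_L(g).
\]
The same bounds show that, almost surely, $F$ has finitely many terms and the series for $r$ converges uniformly. Thus $\|Pg-F-r\|_\infty\le\eps/4$. Approximating $r$ to within $\eps/4$, we find that almost surely
\[
\cost(Pg,\eps/2)\le\#F+\tau(\ell)\,(4/\eps)^q\,\Phi_\ell(r).
\]
The left side is not random. Take expectations and add the bound of Lemma \ref{lem:freq} to obtain \eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We first solve the recursion. Let $d\ge3$ and $\gamma=1/(10n_1)$. Take $t^2=\frac1{30}\log L$, and let $\ell$ be the largest scale not exceeding $L^\gamma$. The left side of \eqref{eq:cond} is at most $L^{-1/30}$, so \eqref{eq:rec} holds for large $L$. For large $L$ we also have
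\[
\frac{\log(2L)}{\log(2\ell)}\le\frac2\gamma,\qquad\frac{\log(2L)}{\log(2L/R)}\le\frac32 .
\]
Fix $\delta$ so that the coefficient of $\tau(\ell)$ in \eqref{eq:rec} is at most $\gamma/16$. Then $U(L)=\tau(L)\log(2L)$ satisfies $U(L)\le C+\frac18U(\ell)+\frac34U(L/R)$ for large $L$. By Lemma \ref{lem:base} and induction, $U$ is bounded:
\begin{equation}\label{eq:tau3}
\tau(L)\lesssim1/\log(2L)\qquad(d\ge3).
\end{equation}

For $d=2$, take $\ell=1$, $t^2=\frac13\log\log L$ and $\delta=t^{-1/n_2}$. Again \eqref{eq:cond} holds for large $L$. With $c=1/(4n_2)$ we get $\tau(L)\le C(\log\log L)^{-c}+\frac12\tau(L/R)$. The same induction gives
\begin{equation}\label{eq:tau2}
\tau(L)\lesssim(\log\log(16L))^{-c}\qquad(d=2).
\end{equation}

Now let $f\in\cH^s$, and multiply it by a fixed smooth, compactly supported cutoff equal to $1$ on $[0,1]^d$. Write $f=\sum_{j\ge0}f_j$, where $f_0=\varphi(D)f$ and $f_j=(\varphi(2^{-j}D)-\varphi(2^{1-j}D))f$. For $j\ge1$ the kernels are dilates of one Schwartz function with vanishing moments. Taylor's formula and the compact support of $f$ therefore give
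\[
|\partial^\alpha f_j(x)|\lesssim2^{j(|\alpha|-s)}\jb{x}^{-M}\quad(|\alpha|\le S),\qquad\text{and so}\qquad\Phi_{2^j}\big(f_j(2^{-j}\,\cdot)\big)\lesssim2^{jd-jsq}.
\]
Discard the terms with $j>J$, and approximate each remaining $f_j$ to within $2^{-Js-(J-j)}$. The total error is $O(2^{-Js})$. Since $(s+1)q=1/2$, the number of splats is at most
\[
C\sum_{j\le J}\tau(2^j)\,2^{jd+(J-j)/2}\lesssim2^{Jd}\sum_{j\le J}\tau(2^j)\,2^{-(J-j)/2}\lesssim2^{Jd}\Big(\tau\big(2^{\lfloor J/2\rfloor}\big)+2^{-J/4}\Big).
\]
Choose $J$ with $2^{-Js}$ a small multiple of $\eps$. Apply \eqref{eq:tau3} for $d\ge3$, \eqref{eq:tau2} for $d=2$, and Lemma \ref{lem:base} for $d=1$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

We use two published facts. By Warren's theorem \cite{War}, $N$ real polynomials of degree at most $m$ in $\nu\le N$ variables realize at most $(4emN/\nu)^\nu$ sign vectors in $\{\pm1\}^N$. By \cite{KMV}, a nontrivial combination of $k$ univariate Gaussians with distinct variances has at most $2(k-1)$ real zeros.

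Fix $\phi\in C_c^\infty((0,1)^d)$ equal to $1$ on $[1/4,3/4]^d$. Let $N=n^d$, and for $\sigma\in[-1,1]^N$ define
\[
f_\sigma(x)=c_1n^{-s}\sum_{z\in\{0,\dots,n-1\}^d}\sigma_z\,\phi(nx-z).
\]
For a small constant $c_1$, all these functions belong to $\cH^s$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $k=K_1(\eps)$, and let $n$ be the largest integer with $\eps<2^{-d-2}c_1n^{-s}$. Given $\sigma\in\{\pm1\}^N$, take a $k$-splat model $F$ within $\eps$ of $f_\sigma$ in $\cL^1$. Averaging over $u\in[1/4,3/4]^d$, we find a shift for which $G(z)=F((z+u)/n)$ satisfies
\[
\frac1N\sum_z|G(z)-c_1n^{-s}\sigma_z|<\tfrac14c_1n^{-s}.
\]
So $\sigma_zG(z)>0$ for at least $3N/4$ indices. The function $G$ is again a Gaussian $k$-splat model. After a small change of one weight, it also has no zero on the grid.

Each term of $G$ has the form $v\exp(\sum_ip_iz_i+\sum_{i\le j}p_{ij}z_iz_j)$. At a grid point $z$, this is a monomial of degree $O(n^2)$ in the variables $v$, $e^{p_i}$ and $e^{p_{ij}}$. The $N$ grid values of $G$ are thus fixed polynomials in $\nu=k\binom{d+2}2$ variables. If $\nu>N$, the bound $k\gtrsim N/\log n$ is immediate. Otherwise Warren's theorem allows at most $n^{Ck}$ sign vectors.

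The Hamming balls of radius $N/4$ around these sign vectors cover $\{\pm1\}^N$. By Hoeffding's inequality, each ball contains at most a fraction $e^{-N/8}$ of that set. Hence $k\gtrsim N/\log n$, which is the first claim.

If $d=1$, take $\sigma$ alternating. Then $G$ has at least $n/2-1$ sign changes, and these survive a small perturbation that makes the variances distinct. So $2(k-1)\ge n/2-1$, which is the second claim.
\end{proof}

Finally, we recall the argument of \cite{DHM} for continuous fitting rules. Choose the least $n$ with $N>k(d^2+d+1)$. By the Borsuk--Ulam theorem, there is a $\sigma$ with $\|\sigma\|_\infty=1$ for which the rule returns the same parameters for $f_\sigma$ and $f_{-\sigma}$. On one of these two targets, the uniform error is at least $c_1n^{-s}\gtrsim k^{-s/d}$.

\end{document}
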